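\documentclass[letterpaper,10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{probl}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mom}{\mathbf{m}_k}
\DeclareMathOperator{\tr}{tr}

\title{Order $n^{3/2}$ Laplacian Moments Can Be Needed to Certify That a Random Graph Is Connected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability that a random communication graph is connected can be bounded using the mean and variance of a randomly sampled Laplacian eigenvalue. This paper studies how far such bounds can be improved by using more moments, among bounds that are valid for all random graphs on $n$ nodes. For a deterministic graph, $2n$ moments suffice. For random graphs, the worst-case number has order $n^{3/2}$. The first $n^{3/2}$ moments always determine the expected number of components to within $1/6$. For large $n$, however, a random graph that is connected with probability at least $1-e^{-n}$ can share its first $n^{3/2}/2500$ moments with one that is never connected. Up to a factor of order $(\log n)^{7/2}$, the same obstruction occurs when the edges of a suitable underlying graph appear independently with any fixed probability $p\in(0,1)$, and a version holds for unions of such graphs. For Erd\H{o}s-R\'enyi graphs with fixed $p$, the best two-moment bound is shown to converge to $\max\{0,2-1/p\}$.
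\end{abstract}

\section{Introduction}\label{sec:intro}
Coordination algorithms for multi-agent systems depend on information being able to reach every agent. When links fail unpredictably, the network is naturally described by a random graph \cite{hatano05,mesbahi10}, and convergence guarantees often ask that the graphs seen over a window of time have a connected union \cite{jadbabaie03}. It is therefore useful to bound the probability of connectivity at a given network size.

Bjorkman, Hale, Lamkin, Robinson, and Thompson \cite{bjorkman19} gave such a bound for the model $\cG(G,p)$, in which each edge of an underlying graph $G$ appears independently with probability $p$. They compute the mean and variance of a randomly sampled Laplacian eigenvalue, and then convert these two numbers into a probability bound using order statistics and the Paley-Zygmund inequality. The conversion is valid for every random graph. There are two evident ways to improve it: make better use of the two moments, or use more moments. This paper finds the limits of both.

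A graph on $n$ nodes has only $n$ eigenvalues, so one might expect $O(n)$ moments to be enough. This is true for a deterministic graph, but we show that it is false for random graphs, where the correct worst-case order is $n^{3/2}$. The first $n^{3/2}$ moments determine the expected number of components to within $1/6$ (Theorem~\ref{thm:upper}). For large $n$, the first $n^{3/2}/2500$ moments can fail to distinguish a random graph that is connected with probability at least $1-e^{-n}$ from one that is never connected (Theorem~\ref{thm:general}).

The exponent $3/2$ persists in the model of \cite{bjorkman19}. For each fixed $p\in(0,1)$ and all large $n$, we construct an underlying graph $G$ for which $\cG(G,p)$ is connected with probability at least $1-n^{-2}$, although its first $c_p\,n^{3/2}/(\log n)^{7/2}$ moments are exactly those of a random graph that is never connected. Theorem~\ref{thm:model} proves this together with a version for unions. We also find the limiting value of the best two-moment bound for the two families of underlying graphs examined in \cite{bjorkman19}.

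Our constructions begin with the familiar fact that one long cycle and two shorter cycles look the same locally. We cancel the remaining difference in their moments using rare outcomes in which the graph has one large, precisely placed eigenvalue. The main technical result is that these outcomes, together with short cycles, control every polynomial of degree up to order $n^{3/2}$. The greedy placement of an eigenvalue is inspired by Shearer's caterpillar construction \cite{shearer89}, though we also need a spectral gap and a bound on the number of nodes. We borrow a weight from Lorentz's theory of incomplete polynomials \cite{lorentz77}, and we use a resolvent estimate in the spirit of Combes and Thomas \cite{combes73}.

Related work in \cite{hale17} uses four Laplacian moments to study unions of Erd\H{o}s-R\'enyi graphs, and \cite{preciado13} bounds the extreme non-trivial eigenvalues of a fixed graph from a truncated moment sequence. Unions of cycles have been used to prove lower bounds in graph reconstruction \cite{spinoza19} and in spectrum approximation \cite{jin23}. The local similarity of cycles matches only linearly many moments, and we know of no earlier superlinear lower bound for the problem considered here.

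Limited independence is another source of moment-matching examples, because $k$-wise independent edges reproduce the first $k$ moments. Examples that are disconnected with high probability are given in \cite{alon08} for $k=2$ and in \cite{doron20} for $k$ below the girth of the underlying graph. That approach cannot give Theorem~\ref{thm:model}. Our underlying graph has $O(n\log n)$ edges, so $k$-wise independence is already full independence long before $k$ approaches $n^{3/2}$.

Section~\ref{sec:review} fixes notation and states the problem. Section~\ref{sec:lemmas} develops the required estimates for polynomials of Laplacian eigenvalues, and Section~\ref{sec:main} uses them to prove the main results. Section~\ref{sec:specific} treats two moments for specific underlying graphs, and Section~\ref{sec:conclusion} concludes.

\section{Graph-Theoretic Background and Problem Statement}\label{sec:review}
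This section collects standard facts, defines the moments we use, and formulates the problem. We write $[n]=\{1,\dots,n\}$, and logarithms are natural unless a base is shown.

\subsection{Graphs and Laplacians}
All graphs are simple and undirected. The Laplacian $L(H)$ of a graph $H$ on $n$ nodes is its degree matrix minus its adjacency matrix. Its eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ are at most $n$ and at most twice the maximum degree. The multiplicity of $0$ is the number of components, denoted $\kappa(H)$. We also have
\begin{equation}\label{eq:kirchhoff}
\sum_{\lambda_i>0}\frac1{\lambda_i}\le\frac{n^2}{6}.
\end{equation}
For connected $H$, $n$ times the left side is the sum of the effective resistances between all pairs of nodes \cite{gutman96}. This is at most the sum of their distances, which is at most $(n^3-n)/6$ \cite{entringer76}. The general case follows by summing over components.

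For a polynomial $F$, define
\[
F[H]=\tr F(L(H))=\sum_i F(\lambda_i).
\]
This quantity is additive over disjoint unions, which we denote by $\sqcup$. Let $\cP_k$ be the space of real polynomials of degree at most $k$ with $F(0)=0$. For $F\in\cP_k$, adding isolated nodes to $H$ does not change $F[H]$.

We write $K_n$ for the complete graph and $C_n$ for the cycle. The eigenvalues of $L(C_n)$ are $2-2\cos(2\pi i/n)$ for $i\in[n]$. For $2b<n$, the $2b$-regular graph $C_n^b$ joins all pairs of nodes at distance at most $b$ in $C_n$.

\subsection{Random Graphs and Their Moments}
A \emph{random graph} on $[n]$ may have any distribution. The model $\cG(G,p)$ retains each edge of $G$ independently with probability $p\in(0,1)$, and we write $q=1-p$. A union of $T$ independent samples from $\cG(G,p)$ has distribution $\cG(G,1-q^T)$.

\begin{defn}
The vector of the first $k$ \emph{Laplacian moments} of a random graph $X$ is
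\[
\mom(X)=\big(\E\tr L(X),\ \E\tr L(X)^2,\ \dots,\ \E\tr L(X)^k\big).
\]
For $X$ on $[n]$, its \emph{optimal $k$-moment bound} is
\[
B_k(X)=\min\big\{\Prob{Y\text{ is connected}}: Y\text{ is a random graph on }[n],\ \mom(Y)=\mom(X)\big\}.
\]
\hfill$\triangle$
\end{defn}

After division by $n-1$, the entries of $\mom(X)$ are the moments of an eigenvalue sampled uniformly from $\lambda_2,\dots,\lambda_n$. The number $B_k(X)$ is non-decreasing in $k$. It is the best lower bound on the probability of connectivity that depends only on $n$ and $\mom(X)$ and is valid for all random graphs. In particular, the main bound of \cite{bjorkman19} is at most $B_2(X)$, since its proof uses independence of the edges only to evaluate the two moments.

\subsection{Problem Statement}
A useful bound should at least recognize networks that are very likely to be connected.

\begin{probl}\label{prob:main}
How large must $k$ be so that $B_k(X)\ge1/2$ for every random graph $X$ on $[n]$ that is disconnected with probability at most $n^{-2}$? How large must it be if $X$ is also required to have distribution $\cG(G,p)$, with $p$ fixed and $G$ arbitrary? \hfill$\diamond$
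\end{probl}

\subsection{Differences with the Deterministic Case}
Without randomness, the answer to Problem~\ref{prob:main} is linear in $n$.

\begin{proposition}\label{prop:det}
If $X$ equals a fixed connected graph with probability $1$, then $B_{2n-2}(X)=1$.
\end{proposition}
\emph{Proof:} Take $F(x)=\prod_{i=2}^n(1-x/\lambda_i)^2$, where the $\lambda_i$ are the eigenvalues of $X$. Then $F[X]=1$, and $F[H]\ge\kappa(H)$ for every $H$. Any $Y$ with the same first $2n-2$ moments therefore has $\E\kappa(Y)\le1$. \hfill$\blacksquare$

\begin{example}\label{ex:cycles}
Let $n\ge6$, and put $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$ here and below. A closed walk of length less than $n_1$ cannot wind around any of the cycles $C_n$, $C_{n_1}$, $C_{n_2}$. Hence $C_n$ and $C_{n_1}\sqcup C_{n_2}$ have the same first $n_1-1$ moments, and $B_{n_1-1}(C_n)=0$. \hfill$\lozenge$
\end{example}

We will extend the agreement in Example~\ref{ex:cycles} to order $n^{3/2}$ moments by changing both graphs on events of exponentially small probability.

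\section{Polynomial Statistics of Laplacian Eigenvalues}\label{sec:lemmas}
We first reduce moment matching to an inequality for polynomials. For a finite family $\cH$ of graphs, put $\|F\|_{\cH}=\max_{H\in\cH}|F[H]|$.

\begin{lem}\label{lem:dual}
Let $X,X'$ be random graphs and let $\beta>0$. Suppose that
\[
\big|\E F[X]-\E F[X']\big|\le\beta\|F\|_{\cH}\qquad\text{for all }F\in\cP_k.
\]
Then there are real numbers $\alpha_H$ with $\sum_{H\in\cH}|\alpha_H|\le\beta$ such that
\[
\mom(X)=\mom(X')+\sum_{H\in\cH}\alpha_H\mom(H).
\]
\end{lem}
\emph{Proof:} The vectors $\sum\alpha_H\mom(H)$ with $\sum|\alpha_H|\le\beta$ form a compact convex subset of $\R^k$. If $\mom(X)-\mom(X')$ were outside it, the coefficients of a separating linear functional would define an $F\in\cP_k$ that violates the hypothesis. \hfill$\blacksquare$

To verify this hypothesis we use three classical inequalities.

\begin{lem}[Markov and Bernstein; see \cite{borwein95}]\label{lem:classical}
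Let $P$ be a real polynomial of degree at most $d$ with $|P|\le N$ on $[0,\Lambda]$. Then:
\begin{enumerate}
\item[(i)] $|P'(x)|\le2d^2N/\Lambda$ on $[0,\Lambda]$;
\item[(ii)] $|P'(x)|\le dN/\sqrt{x(\Lambda-x)}$ on $(0,\Lambda)$;
\item[(iii)] $|P(z)|\le N\exp\big(2d\sqrt{\delta/\Lambda}\big)$ for every complex $z$ within distance $\delta$ of $[0,\Lambda]$. \hfill$\blacksquare$
\end{enumerate}
\end{lem}

Part (iii) is usually stated as $|P(z)|\le Ne^{du}$ on the ellipse $|z|+|z-\Lambda|=\Lambda\cosh u$. The form above follows from $1+u^2/2\le\cosh u\le1+2\delta/\Lambda$.

We next construct graphs whose largest eigenvalue is close to a prescribed value and is separated from the rest of the spectrum.

\begin{defn}
A \emph{hub chain} of length $t\ge1$ has layers $V_0,\dots,V_t$, each consisting of three mutually non-adjacent nodes called hubs. Consecutive layers are completely joined. Each hub in $V_i$ has $a_i$ leaves of its own. There are also $a_*$ shared nodes, each adjacent to exactly the three hubs of $V_t$. The chain is \emph{plain} if $a_*=0$. \hfill$\triangle$
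\end{defn}

\begin{lem}\label{lem:tune}
Let $x\ge50$ be real and let $t\ge1$. There is a hub chain of length $t$, with all $a_i\le x$ and at most $3(t+1)x$ nodes, whose largest Laplacian eigenvalue lies in $[x-\eta,x]$ and whose other eigenvalues are at most $x-1/4$. One can achieve $\eta=2^{1-t}$ with a plain chain, and $\eta=3\cdot2^{-t}/x$ if shared nodes are allowed.
\end{lem}
\emph{Proof:} For $z>3$, the block of $zI-L$ indexed by leaves and shared nodes is diagonal and positive. Let $S(z)$ be its Schur complement, which is indexed by the hubs. Then $zI-L$ and $S(z)$ have the same numbers of negative eigenvalues and of zero eigenvalues.

Let $h_i\in\{3,6\}$ be the number of hubs adjacent to a hub in $V_i$, and put
\[
\tau_i(z)=z-h_i-\frac{a_iz}{z-1}-\mathbf 1_{\{i=t\}}\frac{a_*z}{z-3}.
\]
On vectors that are constant on each layer, $S(z)$ acts as the tridiagonal matrix $\Theta(z)$ with diagonal entries $\tau_i(z)$ and off-diagonal entries $3$. On vectors that are supported on $V_i$ and sum to zero, it acts as the scalar $\tau_i(z)+\mathbf 1_{\{i=t\}}3a_*/(z-3)$. These subspaces together span all vectors on the hubs.

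We choose the parameters one layer at a time, starting from $y_0=0$. Suppose $i<t$ and $y_i\in[0,18]$ is given. As $a_i$ increases from $0$, the quantity $\rho_i=\tau_i(x)-y_i$ decreases from at least $26$ in steps of size $x/(x-1)<3/2$. Choose $a_i$ so that $\rho_i\in[1/2,2]$, and set $y_{i+1}=9/\rho_i\in[9/2,18]$.

For the last layer, first take $a_*=0$ and the largest $a_t$ for which $\rho_t=\tau_t(x)-y_t$ is non-negative. Then $\rho_t<x/(x-1)<2$ and $a_t\ge x-23$. This defines the plain chain. Replacing $(a_t,a_*)$ by $(a_t-1,a_*+1)$ decreases $\rho_t$ by
\[
\frac{2x}{(x-1)(x-3)}\in\left[\frac2x,\frac3x\right].
\]
Since $2(x-23)/x>x/(x-1)$, repeating this replacement achieves $0\le\rho_t\le3/x$. In both versions every $a_i$, and also $a_t+a_*$, is at most $x-3$. This gives the bound on the number of nodes.

With these choices,
\[
u^\top\Theta(x)u=\sum_{i=0}^{t-1}y_{i+1}\Big(u_{i+1}+\frac{\rho_i}{3}u_i\Big)^2+\rho_tu_t^2\ge0.
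\]
The vector given by $u_0=1$ and $u_{i+1}=-\rho_iu_i/3$ has Rayleigh quotient at most $\rho_t(4/9)^t\le\eta$. If instead $u_0=0$, the triangle inequality gives
\[
u^\top\Theta(x)u\ge\tfrac92\big(1-\tfrac23\big)^2\|u\|^2=\tfrac12\|u\|^2.
\]
Moreover, $\tau_i(x)=y_i+\rho_i\ge1/2$ for every $i$. Thus the smallest eigenvalue of $S(x)$ lies in $[0,\eta]$, and all its other eigenvalues are at least $1/2$.

For $x-1\le z\le x$, the matrix $S'(z)-I$ is positive semi-definite with norm at most $x/(x-2)^2+3x/(x-4)^2\le1$. Consequently,
\[
S(x-\eta)\preceq S(x)-\eta I,\qquad S(x-\tfrac14)\succeq S(x)-\tfrac12I.
\]
So $S(x)$ has no negative eigenvalue, $S(x-\eta)$ has a non-positive eigenvalue, and $S(x-1/4)$ has at most one negative eigenvalue. These are the three claims about the spectrum of $L$. \hfill$\blacksquare$

For the rest of this section, fix a real number $M$ and integers $n,s,k$ with
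\begin{equation}\label{eq:params}
200\le M\le n,\qquad 8M\log(4n)\le s\le k\le n^{3/2},
\end{equation}
and put $J=\lceil100k/\sqrt M\rceil\ge100$. For $F\in\cP_k$, define
\[
w(x)=(1-x/M)^s,\qquad N(F)=\max_{0\le x\le M}|F(x)w(x)|.
\]
The weight $w$ will allow the largest eigenvalue of a hub chain to outweigh all the others. To work with cycles, we also define coefficients $f_m$ by the finite expansion
\begin{equation}\label{eq:laurent}
F(2-\zeta-\zeta^{-1})=f_0+\sum_{m\ge1}f_m(\zeta^m+\zeta^{-m}).
\end{equation}
Averaging over the $j$th roots of unity shows that
\begin{equation}\label{eq:cycle}
\gamma_j:=f_0+2\sum_{l\ge1}f_{jl}=\frac{F[C_j]}{j}\qquad(j\ge3).
\end{equation}
The same sums for $j=1,2$ are $\gamma_1=F(0)=0$ and $\gamma_2=F(4)/2$.

\begin{lem}\label{lem:decay}
For every $F\in\cP_k$ and $m\ge0$, we have $|f_m|\le N(F)\,e^{0.6J}\,96^{-m}$.
\end{lem}
\emph{Proof:} The polynomial $Fw$ has degree at most $2k$. For $|z|\le100$, Lemma~\ref{lem:classical}(iii) gives $|F(z)w(z)|\le N(F)e^{40k/\sqrt M}$. On the same disk, $|w(z)|^{-1}\le e^{200k/M}\le e^{20k/\sqrt M}$. Hence $|F(z)|\le N(F)e^{0.6J}$ there. Apply Cauchy's estimate to \eqref{eq:laurent} on the circle $|\zeta|=96$. \hfill$\blacksquare$

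The next lemma is the main estimate. Its two versions will be used for the two parts of Problem~\ref{prob:main}.

\begin{lem}\label{lem:norming}
Assume \eqref{eq:params}. Let $\cH$ consist of $K_2$, the cycles $C_3,\dots,C_J$, and one of the following families.
\begin{enumerate}
\item[(a)] All hub chains with at most $18M$ nodes. In this case, assume $18M\le n$ and $s=k\le M^{3/2}$.
\item[(b)] All plain hub chains of length $t=\lceil4\log_2n\rceil$ with every $a_i\le M$. In this case, assume $3(t+1)(M+1)\le n$.
\end{enumerate}
Then $N(F)\le e^{4J}\|F\|_{\cH}$ for every $F\in\cP_k$.
\end{lem}
\emph{Proof:} Assume $F\ne0$. Write $g=Fw$, $N=N(F)$, and $A=\|F\|_{\cH}$. Choose $x^*\in[0,M]$ with $|g(x^*)|=N$.

\emph{Case 1: $x^*\ge50$.} We apply Lemma~\ref{lem:tune} at $x^*$ to find a chain $H\in\cH$ whose largest eigenvalue $\xi$ satisfies
\begin{equation}\label{eq:xi}
x^*-\tfrac18\le\xi\le x^*,\qquad |g(\xi)|\ge N/2.
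\end{equation}
Under (b), the plain chain has $\eta\le2n^{-4}$, while $|g'|\le8n^3N/M$ by Lemma~\ref{lem:classical}(i). This gives \eqref{eq:xi}.

Under (a), allow shared nodes and take $t=\lceil\log_2(M/x^*)\rceil+4$. Then $\eta\le3/(16M)$. The number of nodes is at most $3x^*(\log_2(M/x^*)+6)$, which is increasing in $x^*\in(0,M]$ and hence at most $18M$. To bound $g'$ near $x^*$, we show that $x^*$ is far from $M$. On the circle $|z-M|=M$, Lemma~\ref{lem:classical}(iii) gives $|F(z)|=|g(z)|\le Ne^{4k}$. The maximum principle and $s=k$ then give
\[
N=|g(x^*)|\le Ne^{4k}(1-x^*/M)^k,
\]
so $M-x^*\ge e^{-4}M$. By Lemma~\ref{lem:classical}(ii), on $[x^*-1,x^*]$ we have
\[
|g'|\le\frac{2kN}{\sqrt{49e^{-4}M}}\le2.2\,MN.
\]
Since $2.2\cdot3/16<1/2$, we again obtain \eqref{eq:xi}.

In either version, $H$ has fewer than $n$ other eigenvalues, and each such eigenvalue $\lambda$ is at most $\xi-1/8$. Therefore
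\[
\frac{w(\xi)}{w(\lambda)}=\Big(1-\frac{\xi-\lambda}{M-\lambda}\Big)^s\le e^{-s/(8M)}\le\frac1{4n}.
\]
Using $|F(\lambda)|\le N/w(\lambda)$, we conclude that
\[
A\ge|F[H]|\ge\frac1{w(\xi)}\Big(\frac N2-n\cdot\frac N{4n}\Big)\ge\frac N4.
\]

\emph{Case 2: $x^*<50$.} Since $F(4)=F[C_4]-2F[K_2]$, we have $|\gamma_j|\le2A$ for all $1\le j\le J$. By Lemma~\ref{lem:decay},
\[
\omega:=\sum_{m\ge J}|f_m|\le2Ne^{0.6J}96^{-J}.
\]
The formula for $\gamma_J$ gives $|f_0|\le2A+2\omega$. For $1\le j<J$, the formula for $\gamma_j$ then shows that $\sigma_j=\sum_{l\ge1,\,jl<J}f_{jl}$ satisfies $|\sigma_j|\le2A+2\omega$. M\"obius inversion gives $f_m=\sum_{l\ge1,\,ml<J}\mu(l)\sigma_{ml}$ for $1\le m<J$, where $\mu$ is the M\"obius function. Hence
\[
|f_m|\le2J(A+\omega)\qquad(0\le m<J).
\]
We can write $x^*=2-\zeta-\zeta^{-1}$ with $1\le|\zeta|\le48$. By \eqref{eq:laurent} and Lemma~\ref{lem:decay},
\begin{align*}
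N\le|F(x^*)|\le2\sum_{m\ge0}|f_m|48^m
&\le J48^J(A+\omega)+4Ne^{0.6J}2^{-J}\\
&\le J48^JA+(2J+4)e^{0.6J}2^{-J}N.
\end{align*}
For $J\ge100$, the last term is at most $N/2$. Thus $N\le2J48^JA\le e^{4J}A$. \hfill$\blacksquare$

\section{Moment Bounds for Random Graphs and Their Unions}\label{sec:main}
We now combine these estimates. We treat arbitrary random graphs first, and then the model $\cG(G,p)$ and its unions.

\subsection{Solution to Problem~\ref{prob:main} for Arbitrary Random Graphs}

\begin{thm}\label{thm:upper}
For all integers $n\ge2$ and $j\ge1$, there is a polynomial $F$ of degree at most $j\lfloor n^{3/2}\rfloor$ such that every graph $H$ on $[n]$ satisfies
\[
\kappa(H)\le F[H]\le\kappa(H)+6^{-j}.
\]
Consequently, for every random graph $X$ on $[n]$ and every $k\ge j\lfloor n^{3/2}\rfloor$,
\[
B_k(X)\ge1-\E[\kappa(X)-1]-6^{-j}.
\]
\end{thm}
\emph{Proof:} Put $d=\lfloor n^{3/2}\rfloor$. The normalized Fej\'er kernel
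\[
Q(n\sin^2\theta)=\left(\frac{\sin((d+1)\theta)}{(d+1)\sin\theta}\right)^2
\]
defines a polynomial $Q$ of degree $d$. It satisfies $Q(0)=1$ and $0\le Q(x)\le n/((d+1)^2x)$ on $(0,n]$. By \eqref{eq:kirchhoff}, $\sum_{\lambda_i>0}Q(\lambda_i)\le1/6$, so $F=Q^j$ has the stated property. If $\mom(Y)=\mom(X)$, then
\[
\Prob{Y\text{ is disconnected}}\le\E F[Y]-1=\E F[X]-1\le\E[\kappa(X)-1]+6^{-j}.
\]
\hfill$\blacksquare$

In Problem~\ref{prob:main}, $\E[\kappa(X)-1]\le(n-1)/n^2\le1/4$, so $\lfloor n^{3/2}\rfloor$ moments suffice. This is optimal up to a constant factor.

\begin{thm}\label{thm:general}
Let $n$ be sufficiently large and let $k=\lfloor n^{3/2}/2500\rfloor$. There are random graphs $X$ and $Y$ on $[n]$ such that
\[
\Prob{X=C_n}\ge1-e^{-n},\qquad\Prob{Y\text{ is connected}}=0,\qquad\mom(X)=\mom(Y).
\]
In particular, $B_k(X)=0$.
\end{thm}
\emph{Proof:} Take $M=n/20$ and $s=k$. For large $n$, the hypotheses of Lemma~\ref{lem:norming}(a) hold and $J\le n/5$. Let $\cH$ be the family in that lemma. Its members have fewer than $n$ nodes, so adding isolated nodes turns them into disconnected graphs on $[n]$.

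Let $F\in\cP_k$. When we compare $C_n$ with $C_{n_1}\sqcup C_{n_2}$ using \eqref{eq:cycle}, the terms containing $f_0$ cancel. Lemmas~\ref{lem:decay} and~\ref{lem:norming} therefore give, for large $n$,
\[
\big|F[C_n]-F[C_{n_1}\sqcup C_{n_2}]\big|
\le4n\sum_{m\ge n_1}|f_m|
\le8ne^{4.6J}96^{-n_1}\|F\|_{\cH}
\le e^{-n}\|F\|_{\cH}.
\]
Take the coefficients from Lemma~\ref{lem:dual} with $\beta=e^{-n}$, and split them into positive and negative parts. This yields
\[
\mom(C_n)+\sum_H\alpha_H^-\mom(H)=\mom(C_{n_1}\sqcup C_{n_2})+\sum_H\alpha_H^+\mom(H).
\]
The edgeless graph has moment vector zero. Add it to each side with the weight needed to make the total weight $1+e^{-n}$, and divide by $1+e^{-n}$. The weights on the left define $X$, and those on the right define $Y$. \hfill$\blacksquare$

\subsection{Independent Edges and Unions}
In Theorem~\ref{thm:general} we were free to choose the rare outcomes of $X$. In $\cG(G,p)$ their probabilities are prescribed. We choose $G$ so that all the outcomes we need already have enough probability.

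\begin{thm}\label{thm:model}
For every $p\in(0,1)$ there are constants $c_p>0$ and $n_p$ with the following property. Let $n\ge n_p$ and $1\le T\le n^{1/3}$. Then there is a graph $G$ on $[n]$, with $O_p(n\log n)$ edges, such that:
\begin{enumerate}
\item[(i)] a single sample from $\cG(G,p)$ is connected with probability at least $1-n^{-2}$;
\item[(ii)] if $X$ is the union of $T'$ independent samples, where $1\le T'\le T$, then
\[
B_k(X)=0\qquad\text{for all }k\le c_p\frac{(n/T)^{3/2}}{(\log n)^{7/2}}.
\]
\end{enumerate}
\end{thm}
\emph{Proof:} Let $\varepsilon>0$ be a small constant depending on $p$, to be chosen in Step~3. Implied constants depend only on $p$, and $n$ is assumed large in terms of $p$ and $\varepsilon$. Set
\[
M=\left\lfloor\frac{\varepsilon n}{T(\log n)^3}\right\rfloor,\qquad
k=\lfloor M^{3/2}\log n\rfloor,\qquad
s=\lceil8M\log(4n)\rceil,
\]
\[
t=\lceil4\log_2n\rceil,\qquad
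b=1+\lceil3p^{-2}\log n\rceil,\qquad
r=\left\lfloor\frac n{20b}\right\rfloor.
\]
It suffices to prove (ii) for this $k$. The hypotheses of Lemma~\ref{lem:norming}(b) hold, and we let $\cH$ be its family. Also $J\sim100M\log n$, so $3(t+1)(M+1)\le J=o(n)$.

\emph{Step 1: the underlying graph.} Let $W$ be the plain hub chain of length $t$ with every $a_i=M$, placed on nodes of $U=[J]$. Regard $U$ as an arc of both $C_n$ and $C_{n_1}$, and define
\[
G=C_n^b\cup W,\qquad G'=(C_{n_1}^b\cup W)\sqcup C_{n_2}^b.
\]
An edge belonging to both $W$ and a cycle power is included once. Consecutive nodes of $C_n$ have at least $b-1$ common neighbors in $G$. A sample from $\cG(G,p)$ therefore fails to connect them with probability at most $(1-p^2)^{b-1}\le n^{-3}$. A union bound proves (i).

Put $\hat p=1-q^{T'}$, so that $X$ has distribution $\cG(G,\hat p)$. Let $X'$ have distribution $\cG(G',\hat p)$. We will match the moments of $X$ by reweighting the outcomes of $X'$, all of which are disconnected.

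\emph{Step 2: comparison of $X$ and $X'$.} For either random graph, write $L=L_0+L_1$, where $L_0$ is the Laplacian of the retained edges of $W$ and $L_1$ is the Laplacian of the other retained edges. Then $\|L_1\|\le4b$. The edges of $W$ split into disjoint stars with $M$ leaves and a graph of maximum degree $6$, so $\|L_0\|\le M+13$.

Let $\Gamma$ be the contour at distance $8b$ from $[0,M+13]$. It surrounds the spectrum of $L$. For $z\in\Gamma$, the matrix $R=(zI-L_0)^{-1}$ has norm at most $1/(8b)$. Cauchy's formula and the Neumann series give
\begin{equation}\label{eq:neumann}
\tr F(L)=\frac1{2\pi\mathrm i}\oint_\Gamma F(z)\sum_{j\ge0}\tr\big(R(L_1R)^j\big)\,dz.
\end{equation}

We claim that for $j\le r$, the expectation of $\tr(R(L_1R)^j)$ is the same for $X$ and $X'$. The matrix $R$ consists of one block on $U$ and the diagonal entries $1/z$ elsewhere. The diagonal entry of $R(L_1R)^j$ at a node $v$ is thus a sum over closed walks from $v$. Each walk makes $j$ steps of length at most $b$ along its cycle, interspersed with jumps within $U$. Its weight depends only on the edges incident to visited nodes and, if it visits $U$, on the edges of $W$.

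Suppose that $v$ is within distance $rb$ of $U$ along the cycle containing $U$. Then all relevant edges lie in the arc obtained by extending $U$ by $(2r+1)b$ nodes at each end. This arc has at most $n/4$ nodes and induces the same graph in $G$ and $G'$, so the expected entries at corresponding nodes agree. For any other $v$, the walks avoid $U$, and all relevant edges lie within distance $(r+1)b$ of $v$. The expected entry then has one common value for all such nodes of both graphs. Both graphs have equally many nodes of each kind, which proves the claim.

The $j$th trace in \eqref{eq:neumann} has modulus at most $n2^{-j}/(8b)$, and $\Gamma$ has length at most $2\pi n$. It follows that
\begin{equation}\label{eq:local}
\big|\E F[X]-\E F[X']\big|\le n^2\,2^{-r}\max_\Gamma|F|.
\end{equation}

\emph{Step 3: the size of the correction.} Let $F\in\cP_k$. On $[0,M-1]$ we have $w\ge M^{-s}$, so Lemma~\ref{lem:norming} gives $|F|\le M^se^{4J}\|F\|_{\cH}$ there. Every point of $\Gamma$ is within distance $8b+14$ of this interval. By Lemma~\ref{lem:classical}(iii),
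\begin{equation}\label{eq:contour}
\max_\Gamma|F|\le M^se^{4J}\exp\left(2k\sqrt{\frac{8b+14}{M-1}}\right)\|F\|_{\cH}
\le e^{O(M(\log n)^2)}\|F\|_{\cH}.
\end{equation}

At most $3bJ$ edges of $G'$ meet $U$. Since $\hat p\ge p$ and $1-\hat p\ge q^T$, each subset of these edges is the retained subset with probability at least
\[
\beta=(pq^T)^{3bJ}\ge e^{-O(TM(\log n)^2)}.
\]
Now $TM(\log n)^2\le\varepsilon n/\log n$, whereas $r\ge p^2n/(70\log n)$. For sufficiently small $\varepsilon$, \eqref{eq:local} and \eqref{eq:contour} therefore imply
\[
\big|\E F[X]-\E F[X']\big|\le\beta\|F\|_{\cH}\qquad\text{for all }F\in\cP_k.
\]
Let $\alpha_H$ be the coefficients supplied by Lemma~\ref{lem:dual}.

\emph{Step 4: reweighting.} Every $H\in\cH$ has a copy among the edges of $G'$ inside $U$. Indeed, the hub chains are subgraphs of $W$. Since $b\ge2$, any $j\ge3$ consecutive nodes of $U$ also carry a cycle, obtained by going up through the odd positions and back through the even ones.

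Fix one copy of each $H$. Let $\nu$ be the distribution of $X'$, and let $\nu_H$ be its conditional distribution given that the retained edges meeting $U$ are exactly those of this copy. Define $\nu_\emptyset$ in the same way, with no such edge retained. Under all of these conditional distributions, no edge leaves $U$ and the graph outside $U$ has the same distribution. The moment vectors of $\nu_H$ and $\nu_\emptyset$ therefore differ by exactly $\mom(H)$. Thus
\[
\nu+\sum_{H\in\cH}\alpha_H(\nu_H-\nu_\emptyset)
\]
has total mass $1$ and moment vector $\mom(X)$. It is non-negative because the conditioning events are disjoint, each has probability at least $\beta$, and $\sum|\alpha_H|\le\beta$. It is supported on spanning subgraphs of the disconnected graph $G'$, so $B_k(X)=0$. \hfill$\blacksquare$

Taking $T=1$ shows that the answer to the second part of Problem~\ref{prob:main} lies between $c_p\,n^{3/2}/(\log n)^{7/2}$ and $n^{3/2}$ for large $n$.

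\begin{remark}
Some restriction on the length of the union is necessary. For a fixed connected $G$, the polynomial in Proposition~\ref{prop:det} shows that $B_{2n-2}\to1$ as $T\to\infty$. However, Theorem~\ref{thm:model} shows that $B_{2n-2}$ can remain zero for order $n^{1/3}/(\log n)^{7/3}$ time steps, even when the first graph is already connected with high probability. \hfill$\Diamond$
\end{remark}

\begin{remark}
These lower bounds concern inequalities that use only $n$ and the Laplacian moments and hold for all random graphs. The comparison graph in Step~4 need not have independent edges. Methods that use more information are not ruled out. For example, the trace method of \cite{doron20} first normalizes by the Laplacian of the underlying graph. \hfill$\Diamond$
\end{remark}

\section{Results for Specific Graphs}\label{sec:specific}
We return to two moments and to the underlying graphs $K_n$ and $K_n\setminus C_n$ examined in \cite{bjorkman19}. If $d_v$ denotes the degree of node $v$, then $\tr L=\sum_vd_v$ and $\tr L^2=\sum_v(d_v^2+d_v)$. Suppose that $G$ is $\Delta$-regular and put $a=\Delta p+q$. A random graph on $[n]$ has the same first two moments as $\cG(G,p)$ exactly when
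\begin{equation}\label{eq:degrees}
\E\sum_vd_v=n\Delta p,\qquad\E\sum_vd_v^2=n\Delta p\,a.
\end{equation}

\subsection{Dense Regular Graphs}

\begin{thm}\label{thm:two}
Let $G$ be a $\Delta$-regular graph on $[n]$, and let $X$ have distribution $\cG(G,p)$. If $a\ge n/2+2\sqrt n$, then
\[
B_2(X)\ge1-\frac{nq}{a}.
\]
Equality holds if, in addition, $a$ is an even integer and $nq\le a$.
\end{thm}
\emph{Proof:} Under \eqref{eq:degrees}, the non-negative statistic $Z=\sum_v(1-d_v/a)^2$ has expectation $nq/a$. A disconnected graph has a component with $j\le n/2$ nodes, and hence has $Z\ge j(1-(j-1)/a)^2$. This expression is log-concave in $j$ on $[1,n/2]$. It equals $1$ at $j=1$ and is at least $(n/2)(2\sqrt n/a)^2\ge1$ at $j=n/2$. So $Z\ge1$ for every disconnected graph, and Markov's inequality gives the bound.

If $a$ is an even integer, then $a<\Delta$ implies $a\le n-2$. With probability $nq/a$, let $Y$ be $C_{n-1}^{a/2}$ together with an isolated node. Otherwise let $Y=C_n^{a/2}$. This random graph satisfies \eqref{eq:degrees} and attains the bound. \hfill$\blacksquare$

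\subsection{Complete Graphs With and Without a Cycle Removed}

\begin{thm}\label{thm:limit}
Fix $p\in(0,1)$, and let $X$ have distribution $\cG(K_n,p)$ or $\cG(K_n\setminus C_n,p)$. Then
\[
\lim_{n\to\infty}B_2(X)=\max\{0,\,2-1/p\}.
\]
\end{thm}
\emph{Proof:} The lower bound follows from Theorem~\ref{thm:two} if $p>1/2$, and is trivial otherwise. For the upper bound, fix $0<\rho<\min\{1,q/p\}$ and put $\bar d=\Delta p/(1-\rho/n)$. Consider random variables with mean $\bar d$ that take even integer values in $[0,n-2]$. By mixing two-point distributions, their variance can take any value in $[1,\bar d(n-3-\bar d)]$. Since $\bar d(a-\bar d)\sim np(q-p\rho)$, for large $n$ there is such a variable $D$ with $\E D^2=\bar d a$.

Independently of $D$, choose with probability $\rho$ to let $Y$ be $C_{n-1}^{D/2}$ together with an isolated node, and otherwise let $Y=C_n^{D/2}$. Then \eqref{eq:degrees} holds, so $B_2(X)\le1-\rho$. Let $\rho$ increase to $\min\{1,q/p\}$. \hfill$\blacksquare$

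For comparison, take about $xn$ eigenvalue samples in the bound of \cite{bjorkman19} for $K_n$ and optimize over $x$. That bound converges to $\max\{0,1-\sqrt{\chi q/p}\}^2$, where $\chi=\min_{x>0}2x/(1-e^{-x})^2\approx4.91$. Its limit is positive only for $p$ above approximately $0.83$, whereas the optimal limit is positive exactly for $p>1/2$. Table~\ref{tab:two} gives some values.

\begin{table}[ht]
\centering
\caption{Limits of two-moment bounds for $\cG(K_n,p)$ as $n\to\infty$}
\label{tab:two}
\begin{tabular}{l|cccc}
$p$ & $0.6$ & $0.8$ & $0.9$ & $0.99$\\ \hline
Bound of \cite{bjorkman19} & $0$ & $0$ & $0.07$ & $0.60$\\
Optimal bound $B_2$ & $0.33$ & $0.75$ & $0.89$ & $0.99$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For random graphs on $n$ nodes that are disconnected with probability at most $n^{-2}$, the worst-case number of Laplacian moments needed to certify connectivity has order $n^{3/2}$. For independent edges with a fixed probability, the exponent is the same, but our upper and lower bounds differ by a factor of order $(\log n)^{7/2}$. Closing this gap remains open, as does determining the number of moments needed when the comparison graph must also have independent edges.

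\end{document}
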